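\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\calA{{\mathcal A}}
\def\calB{{\mathcal B}}
\def\calG{{\mathcal G}}
\def\calM{{\mathcal M}}

\begin{document}
\title{Dynamical systems method without the adjoint operator: optimal rates for a class of Volterra equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnote{key words: ill-posed problems, dynamical systems method (DSM), Volterra equations of the first kind, Krylov subspaces, M\"untz--Jackson theorems, optimal recovery}
A version of the Dynamical Systems Method (DSM) which needs neither the adjoint operator nor inversions is studied. For a bounded operator $A$ it can follow any continuous family of real polynomials in $A$. For Volterra convolution equations whose kernels have regularly behaving Laplace transforms, the least error of $n$ explicit steps is found, with the exact constant in the exponent. Here the data are exact, and the solution is smooth and not flat at the origin. If this error tends to zero, then for noisy data the DSM attains asymptotically the least possible worst-case error on convolution source sets.
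\end{abstract}

\section{Introduction}\label{S:1}

Let $A$ be a bounded linear operator in a Banach space, and let the solvable equation
\be\label{e1.1} Au=f,\qquad f=Ay, \ee
be ill-posed. For a selfadjoint $A$ in a Hilbert space, Ramm \cite{R} obtained the minimal-norm solution as the limit of the trajectory of $\dot u=i(Au-f)-a(t)u$, where $a(t)$ decays suitably. This version of the Dynamical Systems Method (DSM) inverts no operator. Nonselfadjoint problems are reduced in \cite{R} to the equation $A^*Au=A^*f$. However, $A^*$ is often unavailable (see \cite{GN}, \cite{HHT}), and for Volterra equations it destroys causality.

We therefore keep $A$ alone and let both scalar coefficients vary:
\be\label{e1.2} \dot u=b(t)(Au-f)-a(t)u,\qquad u(0)=0. \ee
After $n$ explicit Euler steps one arrives at an element of the Krylov space spanned by $f,Af,\dots,A^{n-1}f$. The error is then at least
\be\label{e1.3} E_n(y):=\min\{\|p(A)y\|:\ \deg p\le n,\ p(0)=1\}. \ee
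This value is attained, because the steps $u_{j+1}=u_j+b_j(Au_j-f)$ with complex $b_j$ produce an arbitrary $p(A)=\prod(I+b_jA)$. The same lower bound applies to GMRES, to the Arnoldi--Tikhonov method and to every other method whose iterates lie in this Krylov space. It does not concern methods which apply $A$ to vectors unrelated to $f$.

\textit{How fast, and how accurately, can \eqref{e1.1} be solved in this way?}

We answer this question for a class of Volterra equations of the first kind:
\be\label{e1.4} Au(t)=\int_0^tk(t-\tau)u(\tau)\,d\tau\quad\hbox{in } L^2(0,1). \ee
Let $\hat k$ be the Laplace transform of $k$. The function $-s\hat k'(s)/\hat k(s)$ is the order of smoothing of $A$ at the frequency $s$. We assume that in a right half-plane it either tends to a positive constant $\mu$, or is sectorial with modulus asymptotic to a nondecreasing function $\mu(|s|)\to\infty$. Put
\be\label{e1.5} S(n):=\int_1^n\frac{dr}{r\mu(r)}. \ee
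Our main result, Theorem \ref{T:2}, gives for every $y\in C^1[0,1]$ with $y(0)\ne0$
\be\label{e1.6} \ln E_n(y)=-(1+o(1))S(n)+O(1). \ee
It also gives the exact exponents for smoother classes of solutions. For a kernel of finite order $\alpha$ the rate is $n^{-1/\alpha+o(1)}$. For $\hat k=e^{-c\ln^2s}$ it is $(\ln n)^{-1/(2c)+o(1)}$. For the sideways heat equation $E_n(y)$ stays away from zero. When $\mu\to\infty$, the rate is slower than every power of $n$, while the use of $A^*$ yields a power rate (Theorem \ref{T:5}). On the other hand, if $S(\infty)=\infty$, then no accuracy is lost: on convolution source sets, \eqref{e1.2} attains asymptotically the least worst-case error of all methods (Theorem \ref{T:4}). The coefficients $a,b$ in this result are proved to exist, but they oscillate, and no numerical recipe for them is claimed.

Let us describe the earlier work. Whether $E_n(y)\to0$ is the problem of Krylov solvability \cite{CMN}, where the integration operator is among the examples. Poor performance of GMRES for the inverse heat problem is noted in \cite{GN}. For $k=t^{\alpha-1}$ and $y=1$, M\"untz's formula gives $E_n=\prod_{j\le n}\alpha j/(\alpha j+1)$. Rates of approximation by sums of powers are the subject of the M\"untz--Jackson theorems (\cite{N1}, \cite{BE}), and \eqref{e1.6} is a theorem of this type for convolution powers. The qualitative question, whether the convolution powers of $k$ are complete in $L^1(0,1)$, and the related question of unicellularity were studied in \cite{GiN}, \cite{FR}, \cite{Ga}, \cite{P}. Sufficient conditions and examples of incompleteness are known. We know of no earlier two-sided rates for \eqref{e1.4}, except in cases which reduce to $k=t^{\alpha-1}$.

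In Section \ref{S:2} we determine what \eqref{e1.2} can do for an arbitrary bounded $A$. The main theorem is stated in Section \ref{S:3} and proved in Sections \ref{S:4} and \ref{S:5}. Noisy data are treated in Section \ref{S:6}, and the comparison with $A^*$ is made in Section \ref{S:7}.

\section{DSM reproduces every linear method built from $A$}\label{S:2}

The solution to \eqref{e1.2} is $u(t)=U(t)f$. With $\xi(t)=\int_{t_0}^ta$ and $\zeta(t)=\int_{t_0}^tb$ one has
\be\label{e2.1}
U(t)=e^{\zeta(t)A-\xi(t)}\Big(U(t_0)-\int_{t_0}^te^{\xi-\zeta A}\,d\zeta\Big),\qquad U(0)=0.
\ee
Thus $U(t)$ is an entire function of $A$, and for all locally integrable complex $a,b$
\be\label{e2.2} \|u(t)-y\|\ge\inf_nE_n(y). \ee
We show that essentially nothing else restricts $U(t)$. Let $\calA$ be the closure in the operator norm of the polynomials in $A$ with real coefficients.

\begin{theorem}\label{T:1}
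Let $Q:[0,\infty)\to\calA$ be norm continuous, $Q(0)=0$, and let $\epsilon(t)>0$ be continuous. Then there are real $a,b\in C^\infty[0,\infty)$ such that $\|U(t)-Q(t)\|\le\epsilon(t)$ for all $t\ge0$.
\end{theorem}

The proof uses motion along small loops, a standard device of geometric control theory (see, e.g., \cite{Li}).

\begin{proof}[Proof of Theorem \ref{T:1}]
Let $0<r\le\eta\le1$ and $|x|\le\eta$. Let the point $(\xi,\zeta)$ run through $(0,0)$, $(x,0)$, $(x,r)$, $(0,r)$, $(0,0)$ along straight segments. This can be done smoothly, in any prescribed time, with $a=b=0$ near the ends of the time interval. By \eqref{e2.1}, such a loop replaces $U$ by
\[ U+(1-e^x)G_r,\qquad G_r:=\int_0^re^{-\zeta A}d\zeta. \]
During the loop $U$ moves by at most $C\eta(1+\|U\|)$. The real span of the $G_r$, $0<r\le\eta$, is dense in $\calA$: a functional which annihilates them annihilates their derivatives $(-A)^j$ at $r=0$.

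Given $U_0,U_1\in\calA$, choose $\sum_{j=1}^Jc_jG_{r_j}$ within $\eta$ of $U_1-U_0$. Starting from $U_0$, run the $J$ loops with $1-e^{x_j}=c_j/M$, and repeat this $M$ times. For large $M$, the operator $U$ ends within $\eta$ of $U_1$ and stays within $C\eta$ of the segment $[U_0,U_1]$. Here $C$ depends only on $\|A\|$, $\|U_0\|$, $\|U_1\|$.

Choose $0=t_0<t_1<\cdots\to\infty$ so that the oscillation of $Q$ on $[t_j,t_{j+1}]$ is at most $\epsilon_j/4$, where $\epsilon_j$ is the minimum of $\epsilon$ on this interval. Suppose $\|U(t_j)-Q(t_j)\|\le\epsilon_j/4$. On $[t_j,t_{j+1}]$ steer $U$ along the segment $[U(t_j),Q(t_{j+1})]$ with accuracy $\min(\epsilon_j,\epsilon_{j+1})/4$. Then $\|U-Q\|\le\epsilon_j$ on this interval, and the hypothesis holds at $t_{j+1}$. Induction completes the proof.
\end{proof}

\section{The best rate of convergence for Volterra equations}\label{S:3}

From now on $A$ is the operator \eqref{e1.4}, $\|\cdot\|$ is the norm of $L^2(0,1)$, and $Vu=\int_0^tu$.

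{\bf Assumption} A): {\it The kernel $k$ is real and extends to $(0,\infty)$ so that $e^{-s_0t}k\in L^1(0,\infty)$ for some $s_0\ge0$. In the half-plane $\re s>s_0$ one has $\hat k\ne0$, and $m(s):=-s\hat k'(s)/\hat k(s)$ satisfies there one of the following conditions.

Finite order: $m(s)\to\alpha\in(0,\infty)$ as $|s|\to\infty$. In this case we put $\mu\equiv\alpha$.

Infinite order: $|\arg m(s)|\le\gamma<\pi/2$, and $|m(s)|/\mu(|s|)\to1$ as $|s|\to\infty$, where $\mu$ is positive and nondecreasing on $[1,\infty)$ and $\mu(r)\to\infty$.}

Besides \eqref{e1.3} we consider
\[ E_n^{(N)}:=\min\{\|p(A)V^N\|:\ \deg p\le n,\ p(0)=1\}. \]
This is the least worst-case error of $n$ steps with fixed coefficients on the class $\{V^Nv:\|v\|\le1\}$.

\begin{theorem}\label{T:2}
Let Assumption A) hold, let $N\ge1$ be an integer and $\varepsilon>0$. Let $y\in C^N[0,1]$, $y^{(j)}(0)=0$ for $j<N-1$, and $y^{(N-1)}(0)\ne0$. Then, with a constant $C$ independent of $n\ge1$,
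\begin{align}
C^{-1}e^{-(2N-1+\varepsilon)S(n)}&\le E_n(y)\le Ce^{-(2N-1-\varepsilon)S(n)},\label{e3.1}\\
C^{-1}e^{-(2N+\varepsilon)S(n)}&\le E_n^{(N)}\le Ce^{-(2N-\varepsilon)S(n)}.\label{e3.2}
\end{align}
\end{theorem}

\begin{remark}\label{R:1}
The kernels $t^{\alpha-1}g(t)$ with real $g\in C^\infty[0,1]$, $g(0)\ne0$, have finite order $\alpha$. For $\hat k=\exp(-c\ln^\rho s)$, $c>0$, $\rho>1$, one has $m=c\rho\ln^{\rho-1}s$. Then, for $N=1$,
\[ \ln E_n(y)\sim-\frac{(\ln n)^{2-\rho}}{c\rho(2-\rho)}\quad(\rho<2),\qquad
\ln E_n(y)\sim-\frac{\ln\ln n}{2c}\quad(\rho=2). \]
For $\rho>2$ one has $S(\infty)<\infty$, and so $\inf_nE_n(y)>0$. The same holds for the sideways heat problems $\hat k=e^{-\sqrt s}$ and $\hat k=1/\cosh\sqrt s$.
\end{remark}

\begin{remark}\label{R:2}
Some condition on $y$ is needed for the lower bound. The operator $A$ is quasinilpotent and has dense range. The open set $\{y:\inf_nE_n(y)<\eta\}$ contains $y=(A-\epsilon I)v$ whenever $0<\epsilon\|v\|<\eta$, because $\sum_{j\ge0}(A/\epsilon)^jy=-\epsilon v$. Hence it is dense. So $E_n(y)\to0$ on a dense $G_\delta$ subset of $L^2(0,1)$, even if $S(\infty)<\infty$.
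\end{remark}

The ideas of the proof are as follows. The powers of $A$ with exponents between $j$ and $\Lambda j$ improve the resolution in $t$ by a factor close to $\Lambda^{2/\mu(j)}$. To show that they can do no more, we isolate a single power by means of an operator whose eigenvectors are the $A^jy$. To show that they do this much, we count the zeros of an analytic function attached to an annihilating functional.

We begin with some consequences of Assumption A). Let $y_N:=t^{N-1}/(N-1)!$. By Taylor's formula, $y=y^{(N-1)}(0)y_N+y^{(N)}*y_N$. So $y$ is the image of $y_N$ under a boundedly invertible operator commuting with $A$, and it suffices to prove \eqref{e3.1} for $y=y_N$.

Changing the sign of $k$ if necessary, write $\hat k=e^{-\phi}$, with $\phi$ real on the real axis. Then $\phi'=m/s$. After increasing $s_0$, the bound $|\arg m|\le\gamma<\pi/2$ holds in both cases. The maximum principle in the two quadrants gives $|\arg m(s)|\le\frac{2\gamma}\pi|\arg(s-s_0)|$. Hence there is $\beta\in(0,1)$ such that, for every sufficiently large $s_1>s_0+1$,
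\be\label{e3.3}
|\arg m(s)|\le\beta|\arg s|,\qquad \tfrac12\mu(|s|)\le|m(s)|\le2\mu(|s|)
\ee
in $\Pi:=\{\re s\ge s_1\}$. In the case of infinite order we also take $|m|\ge2$ in $\Pi$. Letting $s$ approach a real $x\ge s_1$ in \eqref{e3.3}, one gets $|xm'(x)|\le\beta m(x)$. Therefore
\be\label{e3.4}
\mu(x)\le Cx^\beta,\qquad \phi'(x)\searrow0,\qquad|\phi''(x)|\le2\phi'(x)/x.
\ee
For $s=x+i\xi\in\Pi$, $\xi\ge0$, \eqref{e3.3} gives
\be\label{e3.5}
\partial_\xi\re\phi(s)=-\im\phi'(s)=\frac{|m|}{|s|}\sin(\arg s-\arg m)\ge c\mu(|s|)\,\partial_\xi\ln|s|.
\ee
In particular, $\re\phi(x+i\xi)\ge\phi(x)$. Here and below $c,C$ are positive constants.

For $0<\ell\le1$ let $\|F\|_\ell$ be the norm of $L^2(0,\ell)$, and let $|F|_\ell:=\|e^{-s_1t}F\|_\ell$. If $X$ is bounded and analytic in $\Pi$, then $X(D)$ denotes multiplication of the Laplace transform by $X$. By the Paley--Wiener theorem this operator is causal, and
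\be\label{e3.6} |X(D)F|_\ell\le\sup_\Pi|X|\;|F|_\ell. \ee

\section{The lower bound}\label{S:4}

Let $F_j$ be the function on $(0,\infty)$ with $\hat F_j=s^{-N}e^{-j\phi}$, so that $F_j=A^jy_N$ on $(0,1)$. On the span of the $F_j$ define $L$ by $LF_j=jF_j$. Differentiating $\hat F_j$, one finds
\be\label{e4.1} m\,\widehat{LF}=-s\hat F'-N\hat F,\qquad\hbox{i.e.,}\qquad m(D)LF=(tF)'-NF. \ee
Fix $R>0$ and put $|F|_{\ell,r}:=|G|_\ell$, where $\hat G=(s+R)^{-r}\hat F$. By \eqref{e4.1},
\[ (s+R)^{-r-1}\widehat{LF}=\frac{s}{m(s)(s+R)}\Big(\widehat{tG}-\frac{r\hat G}{s+R}\Big)-\frac{N\hat G}{m(s)(s+R)}. \]
Hence \eqref{e3.6} implies
\be\label{e4.2}
|LF|_{\ell,r+1}\le\Big[\Big(\ell+\frac rR\Big)\sup_\Pi\Big|\frac s{m(s)(s+R)}\Big|+\frac CR\Big]|F|_{\ell,r}.
\ee

The first lemma is a version of the Cram\'er--Chernoff estimate.

\begin{lemma}\label{L:1}
Let $\Psi$ be analytic in $\Pi$ and real on the real axis. Assume that $\re\Psi(x+i\xi)\ge\Psi(x)$, $\Psi'(x)>0$ and $|\Psi''(x)|\le2\Psi'(x)/x$ for $x\ge s_1$. Let $\hat\Phi=s^{-N}e^{-\Psi}$. Then
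\be\label{e4.3} \|e^{-xt}\Phi\|_{L^2(0,\infty)}\le x^{1/2-N}e^{-\Psi(x)},\qquad x\ge s_1. \ee
If $0<\kappa\le\frac12$, $\sigma\ge2s_1$, $\Psi'(\sigma)=(1-\kappa)\ell$ and $\kappa^2\sigma\ell\ge C_N\ln(1/\kappa)$, with $C_N$ sufficiently large, then
\be\label{e4.4} \|\Phi\|_\ell\ge\tfrac12\sigma^{1/2-N}e^{(1-2\kappa)\sigma\ell-\Psi(\sigma)}. \ee
\end{lemma}

\begin{proof}
Estimate \eqref{e4.3} follows from Plancherel's theorem. Put $\Delta=\kappa\sigma/10$. For $|x-\sigma|\le\Delta$ one has $|\Psi'(x)-\Psi'(\sigma)|\le\kappa\ell/2$. Apply the Cauchy inequality and \eqref{e4.3}, with $x=\sigma-\Delta$ on $(\ell,\infty)$ and with $x=\sigma+\Delta$ on $(0,(1-2\kappa)\ell)$. The integral of $e^{-\sigma t}|\Phi|$ over each of these sets is then at most
\[ C\kappa^{-1/2}e^{-\kappa^2\sigma\ell/20}\,\hat\Phi(\sigma)\le\tfrac14\hat\Phi(\sigma). \]
Therefore
$\frac12\hat\Phi(\sigma)\le\int_{(1-2\kappa)\ell}^\ell e^{-\sigma t}|\Phi|\,dt\le\sigma^{-1/2}e^{-(1-2\kappa)\sigma\ell}\|\Phi\|_\ell$.
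\end{proof}

The next lemma plays the role of the Clarkson--Erd\H os coefficient estimate for M\"untz polynomials (see \cite{BE}).

\begin{lemma}\label{L:2}
Let $1<\theta<2$. There is $C_0$ with the following property. For every integer $\Lambda\ge4$ there is $j_0$ such that, if $j_0\le j\le n\le\Lambda j$, $0<\ell\le1$ and $F=\sum_{\nu=0}^nc_\nu F_\nu$, then
\be\label{e4.5}
\|c_jF_j\|_{\ell'}\le e^{-j}\|F\|_\ell,\qquad\ell':=\ell\exp\Big(-\frac{2\theta^3\ln\Lambda+C_0}{\mu(j)}\Big).
\ee
\end{lemma}

\begin{proof}
Throughout, $\Lambda$ is fixed and $j$ is large. All estimates are uniform in $\ell$.

{\it Infinite order.} Write $\mu=\mu(j)$, and put $R=j\mu/(2\ell)$ and $\Theta=\theta\ell/\mu$, so that $\Theta R\le j$. The supremum in \eqref{e4.2} is at most $(1+o(1))/\mu$. For $|s|\ge j$ this follows from Assumption A), and for $|s|\le j$ from $|m|\ge2$. Also $r/R=o(\ell)$ for $r\le2n$, and $1/R=o(\ell/\mu)$. Thus
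\be\label{e4.6} |L^qF|_{\ell,q}\le\Theta^q|F|_\ell,\qquad0\le q\le2n. \ee
Let
\[ P(x)=\prod_{\nu=1}^n\Big(1-\frac{(x-j)^2}{\nu^2}\Big)=\sum_{q=0}^{2n}P_qx^q. \]
Then $P(L)F=c_jF_j$. Since $|P(x)|\le e^{\pi(|x|+j)}$ for complex $x$, Cauchy's estimate gives $|P_q|\le e^{\pi j}(e\pi/q)^q$, where the last factor is $1$ for $q=0$.

We compensate the loss of derivatives in \eqref{e4.6} by a causal mollifier. Choose $K=K(\theta)\ge2$ so that $2\theta\arctan\sqrt K\ge\pi$ and $1+2\ln(2\pi K)\le\pi\sqrt K$. Put
\[ \Omega_0(z)=2\theta\int_j^{Kn}\frac{z\,dr}{z+r}+2n\ln\Big(1+\frac z{Kn}\Big),\qquad\Omega(s)=\Omega_0(\Theta s). \]
We claim that
\be\label{e4.7}
\big(e\pi(\xi+j)/q\big)^q\le\exp\big(8j+\re\Omega_0(i\xi)\big),\qquad\xi\ge0,\quad0\le q\le2n.
\ee
The real part of the first term of $\Omega_0(i\xi)$ is $2\theta\int_j^{Kn}\xi^2(\xi^2+r^2)^{-1}dr$. It increases with $\xi$, and it is at least $\pi\xi-4j$ for $\xi\le\sqrt Kn$. For such $\xi$ the claim follows from the inequality $(eX/q)^q\le e^X$. For $\xi\ge\sqrt Kn$ this real part is at least $\pi\sqrt Kn-4j$, while the left side of \eqref{e4.7} is at most $e^n(2\pi K)^{2n}|1+i\xi/(Kn)|^{2n}$. This proves \eqref{e4.7}.

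The function $(z+\Theta R)^qe^{-\Omega_0(z)}$ is bounded for $\re z\ge0$, so its modulus is controlled by its values on the imaginary axis. Let $\Phi=e^{-\Omega(D)}F_j$. By \eqref{e3.6}, \eqref{e4.6} and \eqref{e4.7},
\be\label{e4.8}
|c_j\Phi|_\ell\le\sum_q|P_q|\sup_\Pi\big|(s+R)^qe^{-\Omega}\big|\,|L^qF|_{\ell,q}\le(2n+1)e^{12j}|F|_\ell\le e^{13j}|F|_\ell.
\ee

Both $j\phi$ and $\Psi=j\phi+\Omega$ satisfy the hypotheses of Lemma \ref{L:1}, and $\Psi'$ decreases to zero. Take $\kappa=1/\mu$ and define $\sigma\ge2s_1$ by $\Psi'(\sigma)=(1-\kappa)\ell$. Then $\sigma\ell\ge jm(\sigma)$. Hence $\sigma\ge j$, and so $\sigma\ell\ge j\mu/2$. By \eqref{e3.4}, $\kappa^2\sigma\ell\ge cj^{1-\beta}$, so \eqref{e4.4} applies. Moreover,
\[ \Omega(\sigma)\le\sigma\Omega'(0)\le\frac{\sigma\ell}\mu(2\theta^2\ln\Lambda+8\ln K+4). \]
Put $x=(2\theta^2\ln\Lambda+8\ln K+38)/\mu$. Using \eqref{e4.3} for $F_j$ and \eqref{e4.4} for $\Phi$, one gets
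\[ \|F_j\|_{(1-x)\ell}\le2e^{-x\sigma\ell+2\kappa\sigma\ell+\Omega(\sigma)}\|\Phi\|_\ell\le2e^{-32\sigma\ell/\mu}\|\Phi\|_\ell\le2e^{-16j}\|\Phi\|_\ell. \]
For large $j$ one has $1-x\ge e^{-\theta x}$. Together with \eqref{e4.8}, this gives \eqref{e4.5} with $C_0=16\ln K+76$.

{\it Finite order.} Let $\epsilon=1/\Lambda$, and take $s_1$ so large that $|m-\alpha|\le\alpha\epsilon$ in $\Pi$. Let $G$ be in the span of the $F_\nu$. By \eqref{e4.1}, $tG$ has a square integrable derivative and vanishes at $0$. Integration by parts gives
\[ \re\int_0^\ell(tG)'\overline Ge^{-2s_1t}dt=\frac12\int_0^\ell\big(|tG|^2\big)'\,t^{-1}e^{-2s_1t}dt\ge0. \]
So, in the inner product of the norm $|\cdot|_\ell$,
\[ \re\big(m(D)(L-z)G,G\big)\ge(-N-\alpha\re z-\alpha\epsilon|z|)\,|G|_\ell^2. \]
Fix an integer $x_0\ge4+2N/\alpha$. On the rays $\arg(z+x_0)=\pm(\pi/2+2\epsilon)$ the factor on the right is at least $2\alpha$. Since $|m|\le2\alpha$, one has $|G|_\ell\le|(L-z)G|_\ell$ there. We apply this to $G(z)=\sum_\nu c_\nu F_\nu/(\nu-z)$, for which $(L-z)G(z)=F$. Let
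\[ \calB(z)=\prod_{\nu=0}^n\frac{z-\nu}{z+\nu+2x_0}. \]
On the rays each factor has modulus at most $e^{4\epsilon}$, so $|\calB|\le e^{8j}$. The function $\calB G$ is analytic in the sector $|\arg(z+x_0)|\le\pi/2+2\epsilon$ and vanishes at infinity. The maximum principle at $z=j$ gives $|\calB'(j)|\,|c_jF_j|_\ell\le e^{8j}|F|_\ell$. Here
\[ |\calB'(j)|=\frac{j!\,(n-j)!\,(j+2x_0-1)!}{(n+j+2x_0)!}\ge\frac{(j/e)^{2j}}{(3n)^{2j+2x_0}}\ge\Lambda^{-2j}e^{-5j}. \]
Thus $|c_jF_j|_\ell\le\Lambda^{2j}e^{13j}|F|_\ell$.

Use \eqref{e4.4} with $\Psi=j\phi$ and $\kappa=\frac12$, so that $\sigma\ell=2jm(\sigma)\in[\alpha j,3\alpha j]$. Use \eqref{e4.3} at $x=\sigma e^\lambda$, where $\lambda=\ln(\ell/\ell')$ does not depend on $j$. Since $\phi(\sigma e^\lambda)-\phi(\sigma)\to\alpha\lambda$, one obtains
\[ \|F_j\|_{\ell'}\le2e^{(3\alpha+1-\alpha\lambda)j}\|F_j\|_\ell. \]
This gives \eqref{e4.5} with $C_0=3\alpha+17$.
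\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T:2}]
Let $F=\sum_{j\le n}c_jF_j$, $c_0=1$. Put $n_\nu=j_0\Lambda^\nu$, and let $J\ge0$ be the least integer with $n_J\ge n$. Let $F^{(\nu)}$ be the sum of the terms of $F$ with $j\le n_\nu$. Put
\[ \ell_J=1,\qquad\ell_\nu=\ell_{\nu+1}\exp\big(-(2\theta^3\ln\Lambda+C_0)/\mu(n_\nu)\big). \]
By Lemma \ref{L:2},
$\|F^{(\nu)}\|_{\ell_\nu}\le\big(1+\sum_{j>n_\nu}e^{-j}\big)\|F^{(\nu+1)}\|_{\ell_{\nu+1}}$.
Hence $\|F^{(0)}\|_{\ell_0}\le C\|F\|$. Since $\mu$ is monotone, $\sum_{\nu<J}1/\mu(n_\nu)\le C+S(n)/\ln\Lambda$. Therefore
\be\label{e4.9} \ell_0\ge c\exp\big(-(2\theta^3+C_0/\ln\Lambda)S(n)\big). \ee

Now $y_N=\prod_{j=1}^{j_0}(I-L/j)F^{(0)}$. Apply \eqref{e4.2} with $\ell=\ell_0$ and $R=1/\ell_0$, together with the inequality $|G|_{\ell_0,r+1}\le\ell_0|G|_{\ell_0,r}$. This gives $|y_N|_{\ell_0,j_0}\le C\ell_0^{j_0}\|F\|$. By scaling, $|y_N|_{\ell_0,j_0}\ge c\ell_0^{j_0+N-1/2}$. Thus $E_n(y_N)\ge c\ell_0^{N-1/2}$. Taking $\theta$ close to $1$ and then $\Lambda$ large in \eqref{e4.9}, one gets the lower bound in \eqref{e3.1}.

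For any integer $M\ge1$ one has $p(A)^My_{NM+1}=(p(A)V^N)^M1$. Hence
\[ \big(E_n^{(N)}\big)^M\ge E_{Mn}(y_{NM+1})\ge ce^{-(2NM+2)S(Mn)}. \]
Since $S(Mn)\le S(n)+C_M$ and $M$ is arbitrary, the lower bound in \eqref{e3.2} follows.
\end{proof}

\section{The upper bound}\label{S:5}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T:2}: finite order]
By duality, $E_n(y_N)$ is the supremum of $|\int_0^1gF_0|$ over all $g$ with $\|g\|\le1$ and $\int_0^1gF_j=0$, $1\le j\le n$. Fix a real $\tau<(N-\frac12)/\alpha$ and a small $\epsilon>0$. Take $s_1$ so that $|m-\alpha|\le\epsilon$ in $\Pi$. Integrating $\phi'=m/s$ along the real axis and along circular arcs, one gets in $\Pi$
\[ |\im\phi|\le(\alpha+\epsilon)\pi/2,\qquad\big|\re\phi-\alpha\ln|s|\big|\le\epsilon\ln|s|+C. \]
So $s^{-N}e^{\tau\phi}$ belongs to the Hardy space $H^2(\Pi)$. Define $F_z$ for complex $z$ by $\hat F_z=s^{-N}e^{-z\phi}$. The function $\Xi(z)=\int_0^1gF_{z-\tau}$ is analytic for $\re z\ge0$, and it vanishes at those points $j+\tau$, $1\le j\le n$, which lie there. Plancherel's theorem on the lines $\re s=s_1$ and $\re s=n$ gives, respectively,
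\begin{align*}
\ln|\Xi(z)|&\le C+(\alpha+\epsilon)\pi|z|/2&&\hbox{for }\re z=0,\\
\ln|\Xi(z)|&\le Cn-(\alpha-\epsilon)\re z\,\ln n&&\hbox{for }|z|=n,\ \re z\ge0.
\end{align*}
For large $n$ the function
\[ \Xi(z)\,e^{(\alpha+\epsilon)z\ln z}\,n^{-2\epsilon z}\prod_{j\ge1,\ 1\le j+\tau\le n/2}\frac{j+\tau+z}{j+\tau-z} \]
is therefore analytic in the half-disc $|z|<n$, $\re z>0$. It is bounded by $C$ on the diameter and by $e^{Cn}$ on the arc. At a fixed $z>0$ the harmonic measure of the arc is $O(1/n)$, so the function is $O(1)$ there. Hence
\be\label{e5.1} |\Xi(z)|\le C_z\,n^{-(2-2\epsilon)z},\qquad z>0. \ee
Take $z=\tau$ close to $(N-\frac12)/\alpha$. Since $S(n)=\alpha^{-1}\ln n$, this is the upper bound in \eqref{e3.1}.

For \eqref{e3.2}, take a functional of norm one on the space of bounded operators which annihilates $A^jV^N$, $1\le j\le n$. Let $\Xi(z)$ be its value at $(s^{-N}e^{(\tau-z)\phi})(D)$. Use \eqref{e3.6}, in the half-planes $\re s\ge s_1$ and $\re s\ge n$, in place of Plancherel's theorem. Now $s^{-N}e^{\tau\phi}$ only has to be bounded, so any $\tau<N/\alpha$ is admissible, and the same argument applies.
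\end{proof}

In the rest of this Section $k$ has infinite order. Let $k_j$ be the $j$-th convolution power of $k$. Let $h\ne0$ satisfy
\be\label{e5.2} \|h\|_{L^\infty(0,1)}\le1,\qquad\int_0^1hk_j\,dt=0,\quad1\le j\le n, \ee
and put $H(s)=\int_0^1h(t)e^{st}dt$. The function $e^{-s}H$ is entire and is bounded by $1$ for $\re s\ge0$. Its canonical factorization (see \cite{Gar}, Chapter II) reads
\[ \ln|H(s)|=\ell_\infty\re s-\int\calG(s,\lambda)\,d\mathfrak n(\lambda),\qquad\re s>0,\quad\ell_\infty\le1. \]
The positive measure $\mathfrak n$ has mass $2\re\lambda$ at each zero $\lambda$ of $H$ with $\re\lambda>0$, counted with multiplicity, and there $\calG=(2\re\lambda)^{-1}\ln|(s+\bar\lambda)/(s-\lambda)|$. On the imaginary axis $\mathfrak n$ has density $\pi^{-1}\ln(1/|H|)$, and there $\calG=\re s/|s-\lambda|^2$. One has $\int(1+|\lambda|)^{-2}d\mathfrak n<\infty$. From $1-1/X\le\ln X\le X-1$ it follows that
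\be\label{e5.3} \frac{\re s}{|s+\bar\lambda|^2}\le\calG(s,\lambda)\le\frac{\re s}{|s-\lambda|^2}. \ee
Define
\[ \ell(R):=\ell_\infty-\int\frac{d\mathfrak n(\lambda)}{(R+|\lambda|)^2},\qquad R>0. \]
This is the length of the support of $h$ as seen at the frequency $R$. It is nondecreasing, concave and at most $1$, and by \eqref{e5.3}
\be\label{e5.4} \ln|H(s)|\le\ell(|s|)\re s,\qquad\re s>0. \ee

\begin{lemma}\label{L:3}
For every $\epsilon\in(0,1)$ there is $K$, independent of $h$ and $n$, such that the conditions
\begin{gather}
K\le R\le n/K,\qquad\ell(R)\ge R^{-1/4},\notag\\
\mu(R)\le R^{1/4},\qquad\mu(KR)\le(1+1/K)\mu(R/K)\label{e5.5}
\end{gather}
imply $R\ell'(R)\ge(2-\epsilon)\ell(R)/\mu(R)$.
\end{lemma}

\begin{proof}
Suppose the conclusion fails for a sequence of $h,n,R$ with $K\to\infty$. We omit the index of this sequence, and write $\ell=\ell(R)$, $\mu=\mu(R)$, $M=\ell R/\mu\ge R^{1/2}$. Then
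\be\label{e5.6} R^2\ell'(R)\le(2-\epsilon)M. \ee

We use the following compactness theorem (\cite{H}, Theorem 4.1.9). Let subharmonic functions $v$ in a domain be locally uniformly bounded above. Then either they tend to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{loc}$ to a subharmonic $v_*$. Along such a subsequence $\limsup v=v_*$ a.e., and $\limsup\sup_Ev\le\sup_Ev_*$ for every compact $E$.

{\it Step 1: rescaling.} Put
\[ v(z)=M^{-1}\big(\ln|H(Rz)|-\ell R\re z\big),\qquad\re z>0. \]
By \eqref{e5.4}, \eqref{e5.6} and the concavity of $\ell(\cdot)$, one has $v(z)\le2|z|^2$. The mean of $|\calG(s,\lambda)-\re s/(R+|\lambda|)^2|$ over the disc $|s-R|<R/4$ is at most $CR^2/(R+|\lambda|)^3$. For $|\lambda-R|\ge R/2$ this follows from \eqref{e5.3}, and for the other $\lambda$ both terms have mean $O(1/R)$. So the mean of $|v|$ over $|z-1|<1/4$ is at most $CR^2\ell'(R)/M\le C$. Passing to a subsequence, we may assume that $v\to v_*$ in $L^1_{loc}$.

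By \eqref{e5.5}, $|m(Rz)|/\mu\to1$ locally uniformly for $\re z>0$. Since $m>0$ on the real axis, $m(Rz)/\mu\to1$. Hence $(\phi(Rz)-\phi(R))/\mu\to\ln z$. On compact parts of the strip $|\im\zeta|<\pi/2$ we may therefore define a univalent function $s(\zeta)$, real for real $\zeta$, by
\[ \phi(s(\zeta))=\phi(R)+\mu\zeta,\qquad s(\zeta)/R\to e^\zeta. \]
Since $s'=\mu/\phi'(s)$, \eqref{e3.5} shows that $\re s(\zeta)$ decreases when $\zeta$ moves vertically away from the real axis. Put $G(\zeta)=H(s(\zeta))s'(\zeta)$. For an analytic function $Y(\zeta)$ define the subharmonic function
\[ [Y](\zeta):=M^{-1}\big(\ln|Y(\zeta)|-\ell\re s(\zeta)\big). \]
Since $\ln R=o(M)$, the functions $[G]$ are locally uniformly bounded above and converge in $L^1_{loc}$ to $v_*(e^\zeta)$.

{\it Step 2: a summation formula.} Let $d=\pi/\mu$ and $J=\lfloor\mu/2\pi\rfloor$, so that $(2J+2)d\to1$. In the strip $\Sigma=\{|\im\zeta|<1/20\}$ put
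\[ G_\pm(\zeta)=\sum_{\nu=0}^JG\big(\zeta\pm(2\nu+1)id\big). \]
We claim that
\be\label{e5.7} [G_++G_-]\to-\infty\quad\hbox{locally uniformly in }\Sigma. \ee
Let $\zeta$ lie in a compact part of $\Sigma$. Put $\rho=Re^{\re\zeta}$ and $W(s)=-\hat k(s)/\hat k(s(\zeta))$. On the arc $|s|=\rho$ in $\Pi$ one has $\ln|W|=o(\mu)$. Indeed, this holds at $s=\rho$, and the angular derivative of $\mu^{-1}\re\phi$ is $-\im m/\mu$, which tends to zero boundedly. Move outwards from this arc, either vertically, or along the real axis and then vertically. By \eqref{e3.3} and \eqref{e3.5}, $|W(s)|\le e^{o(\mu)}(\rho/|s|)^{c\mu}$. So eventually
\be\label{e5.8} |W(s)|\le(\rho/|s|)^2,\qquad s\in\Pi,\quad|s|\ge1.2\rho. \ee
By \eqref{e5.2} and Laplace inversion, $\int HW^jds=0$ on the line $\re s=2\rho$ for $1\le j\le n$. Since $R/n\to0$,
\[ \Big|\int_{\re s=2\rho}\frac{HW}{1-W}\,ds\Big|=\Big|\int_{\re s=2\rho}\frac{HW^{n+1}}{1-W}\,ds\Big|\le C\rho e^{2\rho}4^{-n}\le1. \]

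Let $\mathcal R$ be the image under $s(\cdot)$ of the rectangle
\[ \{\zeta+x+i\xi:\ |x|\le1/4,\ |\xi|\le(2J+2)d\}. \]
In these coordinates $W=-e^{-\mu(x+i\xi)}$. By \eqref{e5.8}, the line of integration can be moved, without meeting poles, to a contour made of three parts: the right side of $\mathcal R$; the two arcs, centered at $0$, which lead from its ends to the line $\re s=s_1$; and two half-lines on that line. Next replace the right side of $\mathcal R$ by the other three sides. The poles in $\mathcal R$ are at $x=0$, $\xi=\pm(2\nu+1)d$, $0\le\nu\le J$, and the sum of the residues is $(G_+(\zeta)+G_-(\zeta))/\mu$.

One has $W<0$ on the upper and lower sides, and $|W|=e^{\mu/4}$ on the left side. So $W/(1-W)$ is bounded on these three sides and on the two arcs. On these five pieces $\re s\le0.8\rho$, and hence $\ln|H|\le0.8\ell\rho+O(M)$ by Step 1. On the half-lines $|H|\le e^{s_1}$, and \eqref{e5.8} applies. Thus eventually $|G_++G_-|\le e^{0.9\ell\rho}$. But $\re s(\zeta)\ge0.99\rho$ and $\ell\rho/M\to\infty$. This proves \eqref{e5.7}.

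{\it Step 3: the limit function.} Locally uniformly,
\be\label{e5.9} \frac\ell M\big(\re s(\zeta\pm id)-\re s(\zeta)\big)\to\mp\pi\im e^\zeta. \ee
By the monotonicity of $\re s$, the functions $[G_+]$ are locally uniformly bounded above for $\im\zeta\ge0$, and $[G_-]$ for $\im\zeta\le0$. By \eqref{e5.7}, $[G_+]$ is so bounded in all of $\Sigma$.

Let $\im\zeta>0$ and $\eta>0$. For the terms of $G_+(\zeta)$ with $(2\nu+1)d>\eta$, the quantity $[\,\cdot\,]$ tends to $-\infty$ uniformly. For the other terms it is at most
\[ \sup_{|\zeta'-\zeta|\le\eta}[G](\zeta')-\pi\im e^\zeta+o(1). \]
Also $\ln(J+1)=o(M)$. Pass to the limit, let $\eta\to0$, and use the upper semicontinuity of $v_*$. For $\im\zeta<0$ argue in the same way with $G_-$ and use \eqref{e5.7}. The result is
\be\label{e5.10} \limsup\,[G_+](\zeta)\le v_*(e^\zeta)-\pi|\im e^\zeta|,\qquad\zeta\in\Sigma\setminus\mathbb R. \ee
In the other direction,
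\[ G(\zeta)=G_+(\zeta-id)-G_+(\zeta+id)+G\big(\zeta+(2J+2)id\big), \]
and $[\,\cdot\,]\to-\infty$ for the last term. So $[G_+]$ cannot tend to $-\infty$ locally uniformly, and along a subsequence it converges to a subharmonic $w_*$. By the same identity and \eqref{e5.9}, $v_*(e^\zeta)\le w_*(\zeta)+\pi|\im e^\zeta|$ a.e. By \eqref{e5.10}, equality holds a.e. Thus near the positive axis
\[ v_*(z)=w_*(\ln z)+\pi|\im z|\quad\hbox{a.e.} \]
Consequently the Riesz measure $\frac1{2\pi}\Delta v_*$ dominates the Lebesgue measure on $(0,\infty)$.

{\it Step 4: counting the zeros.} The measure $\frac1{2\pi}\Delta v$ has mass $1/M$ at each point $\lambda/R$ with $H(\lambda)=0$, and it converges vaguely to $\frac1{2\pi}\Delta v_*$. Keeping only the zeros in the formula $\ell'(R)=2\int(R+|\lambda|)^{-3}d\mathfrak n$, one gets
\[ \liminf\frac{R^2\ell'(R)}M\ge\liminf\int\frac{4\re z}{(1+|z|)^3}\,\frac{\Delta v}{2\pi}\ge\int_0^\infty\frac{4x\,dx}{(1+x)^3}=2. \]
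This contradicts \eqref{e5.6}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T:2}: infinite order]
We may assume that $S(\infty)=\infty$, since otherwise $p=1$ suffices.

The set of $R\ge K$ where \eqref{e5.5} fails has finite measure with respect to $dR/(R\mu(R))$. This is clear for the first inequality. Where the second one fails,
\[ \frac1{\mu(R)}\le(K+1)\Big(\frac1{\mu(R/K)}-\frac1{\mu(KR)}\Big), \]
and the integral of the right side against $dR/R$ is at most $(K+1)S(K^2)$. If $\ell(R)\ge R^{-1/4}$ at one point, then this holds at all larger points. So one can integrate the inequality of Lemma \ref{L:3} from $R$ to $n/K$ and use $\ell\le1$. This gives
\be\label{e5.11} \ell(R)\le R^{-1/4}+Ce^{-(2-\epsilon)(S(n)-S(R))},\qquad R\ge K. \ee
For $R>n/K$ the estimate is trivial.

Let $r\in\{1,2\}$, and let $e_r(n)$ be the minimum of $\|p(A)1\|_{L^r}$ over $\deg p\le n$, $p(0)=1$. By duality, $e_r(n)=|\int_0^1g|$ for some $g$ of norm one in the dual of $L^r$ which annihilates $A^j1$, $1\le j\le n$. Then $\|g\|\le1$, and $h(t)=\int_t^1g$ satisfies \eqref{e5.2}. Extend $g$ by zero. Put
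\[ \ell_+=\max(\ell(R),0),\qquad\tau=\ell_++R^{-2/5},\qquad Y(s)=\int_\tau^\infty g(t)e^{s(t-\tau)}dt. \]
On the left half of the circle $|s|=R$ one has $|Y|\le|\re s|^{-1/2}$. On the right half,
\[ Y(s)=e^{-\tau s}\big(h(0)+sH(s)\big)-\int_0^\tau g(t)e^{s(t-\tau)}dt, \]
so \eqref{e5.4} gives $|Y|\le2R\exp(-R^{-2/5}\re s)+|\re s|^{-1/2}$. Following Newman \cite{N2}, write
\[ Y(0)=\frac1{2\pi}\int_0^{2\pi}Y(Re^{i\vartheta})(1+e^{2i\vartheta})\,d\vartheta,\qquad|1+e^{2i\vartheta}|=2|\cos\vartheta|. \]
This yields $|Y(0)|\le CR^{-1/5}$. Since $|\int_0^\tau g|\le\tau^{1/r}$, one gets $e_r(n)\le\ell_+^{1/r}+CR^{-1/5}$.

Take $R=e^{20S(n)}$. Then $S(R)=o(\ln R)=o(S(n))$, because $\mu\to\infty$. Now \eqref{e5.11} gives
\[ e_r(n)\le Ce^{-(2-2\epsilon)S(n)/r}. \]
Let $p_r$ be a minimizing polynomial for $e_r(\lfloor n/N\rfloor)$. The operator $p_1(A)V$ is the convolution with $p_1(A)1$, so its norm is at most $e_1(\lfloor n/N\rfloor)$. Also $S(\lfloor n/N\rfloor)=S(n)+O(1)$. Hence $p_1^{N-1}p_2$ gives the upper bound in \eqref{e3.1} for $y_N=V^{N-1}1$, and $p_1^N$ gives the upper bound in \eqref{e3.2}. This completes the proof of Theorem \ref{T:2}.
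\end{proof}

\section{DSM with noisy data: optimal accuracy}\label{S:6}

Let $\|f_\delta-f\|\le\delta$, and let $u_\delta(t)=U(t)f_\delta$ solve \eqref{e1.2} with the data $f_\delta$. We need a qualitative consequence of the estimates of Section \ref{S:5}.

\begin{lemma}\label{L:4}
If Assumption A) holds and $S(\infty)=\infty$, then the span of the $k_j$, $j\ge1$, is dense in $L^1(0,1)$.
\end{lemma}

\begin{proof}
Let $h\ne0$ satisfy \eqref{e5.2} for all $n$. The function $H$ is of exponential type, is bounded for $\re s\le0$, and tends to zero along the negative axis. By the Phragm\'en--Lindel\"of and Liouville theorems, a contradiction follows if $H$ grows at most polynomially along the positive axis.

In the case of infinite order, \eqref{e5.11} gives $\ell(R)\le R^{-1/4}$ for all $R\ge K$. Since $\ell$ is nondecreasing, $\ell\le0$, and $|H|\le1$ by \eqref{e5.4}.

In the case of finite order, the proof of \eqref{e5.1} is valid also for $N=0$, $g=h$ and $\tau=-x_1$, where $x_1=2/\alpha$. Letting $n\to\infty$, one gets $\int He^{-x\phi}ds=0$ on vertical lines in $\Pi$ for all real $x>x_1$. Multiply by $e^{x\phi(R)}$, with $R$ large, and integrate in $x$:
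\[ \int_{\re s=2R}H(s)\frac{e^{-x_1(\phi(s)-\phi(R))}}{\phi(s)-\phi(R)}\,ds=0. \]
Since $|\im\phi(s)|\ge c|\arg s|$, the only pole in $\Pi$ is $s=R$, and the denominator is bounded away from zero on the line $\re s=s_1$. Moving the contour to that line gives $|H(R)|\le C\phi'(R)e^{x_1\phi(R)}\le CR^2$.
\end{proof}

\begin{theorem}\label{T:3}
Let Assumption A) hold. Coefficients $a,b$ for which $u(t)\to y$ for every $y\in L^2(0,1)$ exist if and only if $S(\infty)=\infty$. They can be taken real and smooth. Then $u_\delta(t_\delta)\to y$ as $\delta\to0$, provided that $t_\delta\to\infty$ and $\delta\|U(t_\delta)\|\to0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:3}]
Necessity follows from \eqref{e2.2} and \eqref{e3.1}. Let $S(\infty)=\infty$. By Lemma \ref{L:4}, there are real polynomials $q_n$ such that the kernel of $q_n(A)A$ is within $1/n$ of $n1_{(0,1/n)}$ in $L^1$. Then $q_n(A)A\to I$ strongly. Apply Theorem \ref{T:1}, with $\epsilon(t)=1/(1+t)$, to the piecewise linear path with $Q(0)=0$ and $Q(n)=q_n(A)$. The last assertion follows from $\|u_\delta(t)-u(t)\|\le\delta\|U(t)\|$.
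\end{proof}

Section 6 of \cite{R} asks for convergence which is uniform over the solutions compatible with the data. This requires a priori information. Let $B$ be the convolution with a real kernel $\chi\in L^1(0,1)$, $\chi\ne0$; for example, $B=V^N$. Put
\[ \calM=\{Bv:\|v\|\le1\},\qquad\omega(\delta)=\sup\{\|y\|:\ y\in\calM,\ \|Ay\|\le\delta\}. \]
The data $f_\delta=0$ do not distinguish $y$ from $-y$. So no method, linear or not, with or without $A^*$, has worst-case error on $\calM$ less than $\omega(\delta)$.

\begin{theorem}\label{T:4}
Let $k\in L^1(0,1)$ be real, and let its convolution powers span a dense subspace of $L^1(0,1)$; in particular, one may assume A) and $S(\infty)=\infty$. Then there are real $a,b\in C^\infty[0,\infty)$, depending only on $A$ and $B$, such that
\be\label{e6.1} \|u_\delta(1/\delta)-y\|\le(1+\delta)\,\omega(\delta) \ee
whenever $0<\delta\le1$, $y\in\calM$ and $\|f_\delta-Ay\|\le\delta$.
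\end{theorem}

We use Leech's theorem \cite{Le} in the following form. Let $Y,Y_1,Y_2,Y_3$ be bounded analytic functions in $\re s>0$, acting by multiplication on $H^2$. If $YY^*\le\sum Y_jY_j^*$, then $Y=\sum Y_jX_j$ with analytic $X_j$ such that $\sum|X_j|^2\le1$.

\begin{proof}[Proof of Theorem \ref{T:4}]
Let $e(Q,\delta)$ be the supremum of $\|Qf_\delta-y\|$ over the admissible $y$ and $f_\delta$. We first prove that
\be\label{e6.2} \inf_{Q\in\calA}e(Q,\delta)\le\omega,\qquad\omega:=\omega(\delta)>0. \ee

The first step is due to Melkman and Micchelli \cite{MM}. By the Toeplitz--Hausdorff theorem, the pairs
\[ \big(\|Bv\|^2-\omega^2,\ \|Bv\|^2-\omega^2\delta^{-2}\|ABv\|^2\big),\qquad\|v\|=1, \]
form a convex set. By the definition of $\omega$, this set misses the open positive quadrant. Separation gives $c_1,c_2\ge0$ such that
\be\label{e6.3} \|Bv\|^2\le c_1^2\|v\|^2+c_2^2\|ABv\|^2,\qquad c_1^2+c_2^2\delta^2=\omega^2. \ee
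The reflection $t\mapsto1-t$ shows that \eqref{e6.3} also holds for $A^*,B^*$ in place of $A,B$.

In this proof we extend $k$ and $\chi$ by zero for $t>1$. Let $\tilde A,\tilde B$ be the corresponding convolutions in $L^2(0,\infty)$, and let $Z$ be the right shift by $1$. On $L^2(0,1)=\ker Z^*$ the operators $\tilde A^*,\tilde B^*$ coincide with $A^*,B^*$. The distance from $v\in L^2(0,\infty)$ to this subspace is $\|Z^*v\|$. Hence for every $\theta>1$ there is $C$ such that
\[ \|\tilde B^*v\|^2\le\theta^2\big(c_1^2\|v\|^2+c_2^2\|\tilde A^*\tilde B^*v\|^2\big)+C^2\|Z^*v\|^2. \]
By Leech's theorem,
\[ \hat\chi=\theta c_1X_1+\theta c_2\hat k\hat\chi X_2+Ce^{-s}X_3,\qquad\textstyle\sum|X_j|^2\le1. \]
Averaging $X_j(s)$ with $\overline{X_j(\bar s)}$, we may take the $X_j$ real on the real axis. The last term acts as zero on $(0,1)$. So, for $Q=\theta c_2X_2(D)$ and $y=Bv$,
\[ y-Qf_\delta=\theta\big(c_1X_1(D)v-c_2X_2(D)(f_\delta-Ay)\big). \]
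By Plancherel's theorem, $e(Q,\delta)\le\theta(c_1^2+c_2^2\delta^2)^{1/2}=\theta\omega$.

Let $J_r$ be the convolution with $re^{-rt}$. It is a contraction, and $\|(I-J_r)B\|\to0$ as $r\to\infty$, since $B$ is compact. Therefore $e(J_rQ,\delta)\le\theta\omega+o(1)$. The symbol of $J_rQ$ is in $H^2$, so $J_rQ$ is the convolution with a real kernel in $L^1(0,1)$. By the density hypothesis, $J_rQ\in\calA$. This proves \eqref{e6.2}.

The function $e$ is continuous, and it is convex in $Q$. The function $\omega(\delta)$ is continuous, since it is nondecreasing while $\omega(\delta)/\delta$ is nonincreasing. So \eqref{e6.2} and a partition of unity give a continuous $Q:[1,\infty)\to\calA$ with
\[ e(Q(t),1/t)<(1+1/t)\,\omega(1/t). \]
Extend $Q$ linearly to $[0,1]$, with $Q(0)=0$. Theorem \ref{T:1}, with a sufficiently small $\epsilon(t)$, yields \eqref{e6.1}.
\end{proof}

\section{The adjoint operator restores a power rate}\label{S:7}

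For kernels of infinite order $S(n)=o(\ln n)$, so Theorem \ref{T:2} gives $E_n(y)\ge n^{-o(1)}$. We show that this slowness is caused by the absence of $A^*$. Let $T=A^*A$.

\begin{theorem}\label{T:5}
Let Assumption A) hold with infinite order, and let $y\in C^1[0,1]$. Then the distance from $y$ to the span of $T^jA^*f$, $0\le j<n$, is at most $Cn^{-c}$ for some $c>0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:5}]
Let $\sigma_1\ge\sigma_2\ge\cdots>0$ be the singular values of $A$. The polynomial $p(\lambda)=\prod_{j\le n}(1-\lambda/\sigma_j^2)$ vanishes at the first $n$ eigenvalues of $T$ and is bounded by $1$ at the others. So the distance is at most $\|p(T)y\|\le|(y,v)|$ for some $v$ with $\|v\|=1$ and $\|Av\|\le\sigma_{n+1}$. Integration by parts gives
\be\label{e7.1} |(y,v)|\le C\|Vv\|_{L^\infty}\le C\|Vv\|^{1/2}. \ee

Write $A$ by Laplace inversion on the line $s=s_1+i\xi$. For $|\xi|\le n/10$ replace $e^{-i\xi t}$ by $n$ terms of its Taylor series, and discard the other $\xi$. This gives an approximation of rank at most $n$. By \eqref{e3.4} and \eqref{e3.5},
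\[ \sigma_{n+1}\le C2^{-n}+C|\hat k(s_1+in/10)|\le C\exp\big(-c\mu(\sqrt n)\ln n\big). \]

For large $R$ let $X(s)=\hat k(s+R)/\hat k(R)$. For $\re s\ge0$ one has $|X|\le1$ and $|X'|\le CR^{\beta-1}$, so $|1-X(s)|\le CR^{\beta-1}|s|$. For $s\in\Pi$ and $x\ge0$ one has $|\phi'(s+x)|\le4\phi'(s_1+x)$. Hence $|X/\hat k|\le\exp(C\mu(R)\ln R)$ in $\Pi$. Applying \eqref{e3.6} to the identity
\[ Vv=\big((1-X)/s\big)(D)v+(X/\hat k)(D)VAv, \]
one obtains
\[ \|Vv\|\le CR^{\beta-1}+C\sigma_{n+1}\exp\big(C\mu(R)\ln R\big). \]
Take $R=n^\eta$ with a sufficiently small $\eta\in(0,\frac12)$. The right side is then at most $Cn^{-c}$, and the assertion follows from \eqref{e7.1}.
\end{proof}

\end{document}
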